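# Poisson Thresholds for Fair k-Set Selection under Symmetric Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair $k$-set selection we choose $k$ weighted sets, and the disagreement of an element is the total weight of the chosen sets containing it. Li, Xu and Zhang minimized the maximum disagreement and asked about other fairness criteria. We treat all monotone symmetric norms at once.

For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that does not see the norm and outputs a list of solutions. With high probability, every solution is matched by a listed one, in the increasing convex order, up to a factor $1+\varepsilon$ and an independent Poisson multiplier of mean one. A sharper bound holds for unit weights.

For every efficiently computable symmetric norm that is invariant under replicating the population, this gives an exact approximation threshold for the unit-weight problem: larger ratios are achievable and smaller ones are NP-hard. We also obtain the exact threshold for a weighted variant with a separate demand for each group of equal-weight sets, which includes weighted congestion minimization with explicit strategies. In both cases we characterize the norms with a finite threshold. For arbitrary weights and a single demand, our bounds match for all rank-weighted power means.

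## 1 Introduction

The fair $k$-set selection problem (FKSS) of Li, Xu and Zhang [21] asks for $k$ sets from a weighted set system on $n$ elements. The elements are agents, and a set contains the agents who object to it. An agent's *disagreement* is the total weight of the chosen sets she objects to. The authors of [21] give an $O(\log n/\log\log n)$-approximation for the maximum disagreement. They leave other criteria, such as the $\ell_q$-norm, as an open direction.

Other criteria arise in several ways.

- **Protecting a minority.** A platform that selects advertisements may care about the average disagreement of its worst-off 5% of users.
- **Meeting several standards.** A city that places unwanted facilities may have one limit for the average resident, another for the worst 10%, and another for the worst 1%. The weak $\ell_2$-norm imposes such a limit for every fraction of the population.
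- **Routing.** Suppose each player has a weight and chooses one path from a list. The disagreements are then the link loads, and different norms express different notions of balance.

All these objectives are monotone symmetric norms of the disagreement vector. We ask for the best approximation ratio as a function of the norm.

### 1.1 Our Contributions

We identify a nonnegative vector with the distribution of a uniformly random coordinate. We write $X\preceq V$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(V)$ for all nondecreasing convex $\varphi$. The symbol $\Pi$ denotes an independent Poisson variable of mean one, and $\mathrm{Poi}(Y)$ is a Poisson variable with random mean $Y$.

Besides FKSS we consider *grouped* FKSS (GFKSS). Here the sets are partitioned into groups, the sets in a group have equal weight, and each group has its own demand. The routing example is the case in which all demands are one.

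**Main Result 1 (Theorem 4.1, Corollary 5.1).** *For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm for FKSS and GFKSS outputs a list with the following property, with high probability. For every solution $S^*$, some listed solution $S$ satisfies*
$$\mathsf{dis}(S)\preceq(1+\varepsilon)\,\Pi\cdot\mathsf{dis}(S^*).$$
*For unit weights, the right-hand side improves to $(1+\varepsilon)\,\mathrm{Poi}(\mathsf{dis}(S^*))$. In particular, the list contains a $(1+\varepsilon+o(1))\ln n/\ln\ln n$-approximation for every monotone symmetric norm.*

The decoupling inequality of Makarychev and Sviridenko [22] gives such a bound on average over a random solution. That suffices for one convex cost function. Our contribution is a single solution that satisfies the bound for all convex cost functions. The exponent of the running time depends on $\varepsilon$.

A *criterion* $\rho$ is a family of monotone symmetric norms, one for each dimension, whose value does not change when every agent is replicated equally often. Define
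$$
\kappa_1(\rho)=\sup\Big\{\frac{\rho(z)}{\rho(y)}: y\text{ integral},\ z\preceq\mathrm{Poi}(y)\Big\},\qquad
\kappa(\rho)=\sup\Big\{\frac{\rho(z)}{\rho(y)}: z\preceq\Pi y\Big\},
\tag{1}
$$
where $y\ne0$ and $z$ range over nonnegative vectors of all lengths.

**Main Result 2 (Theorems 3.4 and 5.2).** *For every efficiently computable criterion $\rho$, the approximation threshold of unit-weight FKSS is exactly $\kappa_1(\rho)$, also under a matroid constraint. The threshold of GFKSS is exactly $\kappa(\rho)$.*

Here "threshold" means that every larger constant ratio is achievable in randomized polynomial time, and every smaller one is NP-hard. For FKSS with arbitrary weights we prove the upper bound $\kappa(\rho)$ and the lower bound $\kappa_1(\rho)$. We do not determine its threshold when these differ.

**Main Result 3 (Theorems 5.3 and 5.4).** *For rank-weighted power means, $\kappa_1=\kappa$ and the value has an explicit formula. In general, $\kappa(\rho)$ is finite exactly when enlarging the population by some fixed factor with unaffected agents always at least halves $\rho$. The same condition on $0/1$ vectors characterizes when $\kappa_1(\rho)$ is finite.*

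With $p_r=\Pr[\Pi\ge r]$, some thresholds for weighted FKSS are as follows.

| Criterion | Threshold |
|---|---|
| $\ell_q$-norm | $(\mathbb E\,\Pi^q)^{1/q}$, which is $\sqrt2$ for $q=2$ |
| Average of the worst $\alpha_0$ fraction | $\sum_{r\ge1}\min\{1,p_r/\alpha_0\}$, which is $1+2/e$ for $\alpha_0=1/2$ |
| Gini cost (expected maximum of two random agents) | $2-\sum_{r\ge1}p_r^2\approx1.524$ |

### 1.2 Other Related Works

The closest earlier results concern a single sum of convex or concave costs. Makarychev and Sviridenko [22] obtained the ratio $(\mathbb E\,\Pi^q)^{1/q}$ for $\ell_q$-type objectives. Paccagnan and Gairing [24] proved matching Poisson upper and lower bounds for the social cost of congestion games. The first row of the table is therefore the constant known from their work. Poisson ratios also govern concave coverage [4, 5, 10]. Our reduction follows these papers and uses Feige's partition gadget [11]. The main new work is on the algorithmic side.

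For the maximum norm, FKSS is a special case of the min-max selecting items problem [9, 19]. Harris and Srinivasan [17] give bounds in terms of column sparsity when one option is chosen from each group. Gupta, Kumar, Nagarajan and Shen [14] study the selection problem with random weights.

Goel and Meyerson [13] used approximate majorization to handle many objectives together; see [15] for lists of solutions that cover families of norms. Chakrabarty and Swamy [6] gave constant approximations for load balancing and clustering under any symmetric norm, and we use their idea of enumerating sorted profiles. Later work covers stochastic loads [18] and more general scheduling objectives [8]. In FKSS one choice can affect many coordinates, so the coordinates of a rounded solution can be strongly dependent.

We also use swap rounding [7] and color-coding [1]. Our branching step is related to energy-increment arguments [12], core-set constructions [2] and correlation rounding [3].

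### 1.3 Roadmap

Section 2 fixes notation. Section 3 proves the lower bounds. Section 4 presents the algorithm. Section 5 derives the thresholds and their consequences.

## 2 Preliminaries

An FKSS instance has elements $[n]$, indexed sets $C_1,\dots,C_m\subseteq[n]$, rational weights $w_j\ge0$ and a demand $k$. A solution is a set $S\subseteq[m]$ with $|S|\ge k$. Its disagreement vector has coordinates
$$\mathsf{dis}_u(S)=\sum_{j\in S:\,u\in C_j}w_j.$$
A solution of GFKSS contains at least $k_G$ sets from every group $G$.

For nonnegative integrable variables, $X\preceq V$ is equivalent to
$$\mathbb E(X-t)_+\le\mathbb E(V-t)_+\quad\text{for all }t\ge0.$$
The order is preserved by mixtures, and by adding or multiplying by an independent nonnegative variable.

For vectors of equal length, $z\preceq y$ means that for every $r$, the sum of the $r$ largest coordinates of $z$ is at most that of $y$. This implies $\|z\|\le\|y\|$ for every monotone symmetric norm [23]. For a criterion, replication gives $\rho(z)\le\rho(y)$ even when the lengths differ.

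Different Poisson terms in a sum are always independent.

**Lemma 2.1.**

1. $\mathrm{Ber}(p)\preceq\mathrm{Poi}(p)$.
2. If $0<a\le s$, then $a\,\mathrm{Poi}(\mu)\preceq s\,\mathrm{Poi}(a\mu/s)$. In particular, $\mathrm{Poi}(c\mu)\preceq c\,\mathrm{Poi}(\mu)$ for $c\ge1$.
3. The function $\mu\mapsto\mathbb E(\mathrm{Poi}(\mu)-t)_+$ is nondecreasing and convex. Hence $\mathrm{Poi}(\mathbb EY)\preceq\mathrm{Poi}(Y)$, and $Y\preceq Y'$ implies $\mathrm{Poi}(Y)\preceq\mathrm{Poi}(Y')$.
4. If $Y_1,\dots,Y_r$ are independent copies of $Y$, then $Y_1+\dots+Y_r\preceq rY$.

*Proof.* (1) On the nonnegative integers, a convex function lies above the line through its values at $0$ and $1$. (2) Keep each of $\mathrm{Poi}(\mu)$ points with probability $a/s$, multiply the count by $s$, and apply Jensen's inequality. (3) The first two derivatives are the expected first and second differences of $(\cdot-t)_+$. (4) By convexity, $\varphi(\sum_iY_i)\le\frac1r\sum_i\varphi(rY_i)$. ∎

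By part 2, $\mathrm{Poi}(y)\preceq\Pi y$ for integral $y$. Thus $\kappa_1\le\kappa$.

**Lemma 2.2 (Swap rounding [7]).** Given a point $x$ in a matroid base polytope, one can sample in polynomial time a base $R$ with marginals $x$ and pairwise nonpositively correlated indicators, such that the following holds. Let $f$ be monotone submodular, with $f(\emptyset)=0$ and marginal values at most $c$. Let $F$ be its expectation under independent rounding of $x$. Then $\mathbb Ef(R)\ge F$ and
$$\Pr[f(R)\le F-s]\le\exp\big(-s^2/(8cF)\big)\qquad(s>0).$$

Taking $f(R)=\min\{|R\cap A|,t\}$ and using Lemma 2.1(1) gives, for every set $A$,
$$|R\cap A|\preceq\mathrm{Poi}(x(A)).\tag{2}$$

## 3 Computation Complexity

We show that an efficient algorithm cannot avoid Poisson noise. We start from regular Label Cover.

**Fact 3.1 ([11, 25]).** For every $\delta_0>0$ there are finite alphabets $\Sigma_A,\Sigma_B$ for which the following is NP-hard. The input is a biregular bipartite graph $(A,B,E)$ with a map $\pi_e:\Sigma_A\to\Sigma_B$ on each edge. A labeling satisfies $e$ if $\pi_e$ maps its left label to its right label. One must distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a $\delta_0$ fraction.

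**Theorem 3.2.** Fix a nonzero vector $y\in\mathbb Z_{\ge0}^{n_0}$ and $\xi>0$. For unit-weight FKSS it is NP-hard to distinguish the following cases.

- **Yes:** the disagreement vector of some solution is a replication of $y$.
- **No:** every solution $S$ has $\mathbb E(\mathsf{dis}(S)-t)_+\ge\mathbb E(\mathrm{Poi}(y)-t)_+-\xi t$ for all $t\ge0$.

For GFKSS with all demands equal to one, the same holds for every nonzero rational $y\ge0$, with $\Pi y$ in place of $\mathrm{Poi}(y)$.

*Proof.* Choose an integer $h\ge y_{\max}$ with $(y_{\max}^2+2)/h\le\xi$, and apply Fact 3.1 with $\delta_0=h^{-7}$.

A *test* $\tau$ consists of a vertex $b\in B$ and a tuple $(e_p)_{p\in\mathbb Z_h}$ of edges at $b$, with repetition allowed. Let $a_p$ be the left endpoint of $e_p$. The elements are the triples $(\tau,f,r)$ with $f:\Sigma_B\to\mathbb Z_h$ and $r\in[n_0]$. For each $(p,a,\ell)\in\mathbb Z_h\times A\times\Sigma_A$ there is a set, which contains $(\tau,f,r)$ exactly when
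$$a_p=a\quad\text{and}\quad\big(f(\pi_{e_p}(\ell))-p\big)\bmod h<y_r.$$
The demand is $k=h|A|$. The instance has polynomial size.

Suppose a labeling satisfies all edges. For every $p$ and $a$, choose the set given by the label of $a$. In each test all chosen labels have the same projection, so $(\tau,f,r)$ lies in exactly $y_r$ chosen sets.

Now suppose every labeling satisfies at most a $\delta_0$ fraction. It suffices to consider $|S|=k$. Let $L(p,a)$ be the labels chosen for $(p,a)$, and put $K_\tau=\sum_p|L(p,a_p)|$. By biregularity, $\mathbb EK_\tau=h$ for a uniformly random test. Call $\tau$ *bad* if the sets $\pi_{e_p}(L(p,a_p))$ are not pairwise disjoint.

Fix $p\ne p'$. Label each $a$ by a random member of $L(p,a)$. Label each $b$ by choosing a random incident edge $(a',b)$ and projecting a random member of $L(p',a')$. Empty lists give arbitrary labels. The expected satisfied fraction is at least $h^{-4}$ times the probability that $K_\tau\le h^2$ and the projected lists at $p$ and $p'$ intersect. Summing over pairs and using Markov's inequality,
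$$\Pr[\tau\text{ is bad}]\le 1/h+h^6\delta_0=2/h.$$

Fix $r$ and a test that is not bad. For random $f$, the disagreement is a sum of independent $\mathrm{Ber}(y_r/h)$ variables with positive integer coefficients that add up to $K_\tau$. By Lemma 2.1(4) and equality of means, the expectation of its minimum with $t$ is at most
$$\phi_r(K_\tau),\qquad\text{where }\phi_r(K)=\mathbb E\min\{\mathrm{Bin}(K,y_r/h),t\}.$$
The function $\phi_r$ is nonnegative and concave on the integers. The total variation distance between $\mathrm{Bin}(h,y_r/h)$ and $\mathrm{Poi}(y_r)$ is at most $y_r^2/h$. Jensen's inequality therefore gives
$$\mathbb E\min\{\mathsf{dis}(S),t\}\le\mathbb E_r\phi_r(h)+2t/h\le\mathbb E\min\{\mathrm{Poi}(y),t\}+\xi t.$$
Both $\mathsf{dis}(S)$ and $\mathrm{Poi}(y)$ have mean $\mathbb Ey$. Subtracting from this mean proves the No case.

For GFKSS, take $n_0$ disjoint copies of the instance built for the vector $(1)$. Give the sets of copy $r$ weight $y_r$. Within each copy, let the sets with a common pair $(p,a)$ form a group of demand one. The Yes solution remains feasible. In the No case, apply the bound just proved at threshold $t/y_r$ to each copy with $y_r>0$, multiply by $y_r$, and average. ∎

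The next lemma turns the additive error into a multiplicative one.

**Lemma 3.3.** Let $z\ne0$ be a vector of length $n_z$ with $z\preceq V$, and let $0<\theta<1$. Suppose that
$$\mathbb E(X-t)_+\ge\mathbb E(V-t)_+-(1-\theta)z_{\max}/n_z\quad\text{for }0\le t\le z_{\max}.$$
Then $\theta z\preceq X$.

*Proof.* If $t\ge\theta z_{\max}$, then $\mathbb E(\theta z-t)_+=0$. Otherwise the largest coordinate alone shows that $\mathbb E(\theta z-t)_+\le\mathbb E(z-t)_+-(1-\theta)z_{\max}/n_z$. ∎

**Theorem 3.4.** For every criterion $\rho$, it is NP-hard to approximate unit-weight FKSS within any constant $c<\kappa_1(\rho)$. It is NP-hard to approximate GFKSS within any constant $c<\kappa(\rho)$, even if all demands are one.

*Proof.* Choose $y,z$ as in (1) and $\theta<1$ with $\theta\rho(z)>c\rho(y)$. In the second case we make $y$ rational by increasing it slightly. Apply Theorem 3.2 with $\xi=(1-\theta)/n_z$. In the Yes case the optimum is at most $\rho(y)$. In the No case it is at least $\theta\rho(z)$ by Lemma 3.3. ∎

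## 4 General Norms

**Theorem 4.1.** For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm for FKSS and GFKSS that outputs a list of solutions. With probability at least $1-2^{-m}$, for every solution $S^*$ the list contains an $S$ with
$$\mathsf{dis}(S)\preceq(1+\varepsilon)\,\Pi\cdot\mathsf{dis}(S^*).$$
If all weights are one, the right-hand side can be replaced by $(1+\varepsilon)\,\mathrm{Poi}(\mathsf{dis}(S^*))$.

**Main Obstacles and Our Ideas.** We must bound $\sum_u(\mathsf{dis}_u(S)-t)_+$ for logarithmically many thresholds $t$ simultaneously. These quantities are not concentrated enough for a union bound. We therefore round one weight class at a time. A class needs a concentration bound at only constantly many thresholds, and its errors at the others are summable. Each class then succeeds with probability at least $1/2$, so all classes succeed with inverse polynomial probability.

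The second obstacle is that each class may contain a few very large sets of $S^*$. Guessing all of them would take quasi-polynomial time. Instead we guess coarse information about them until the LP distribution of each one has small variance in every direction. A quadratic potential shows that logarithmically many bits suffice in total.

We prove the theorem with $1+O(\varepsilon)$ in place of $1+\varepsilon$, for rational $\varepsilon\le1/10$. The constants $T,\eta,\gamma,\lambda,\delta$ below depend only on $\varepsilon$ and are chosen in that order. The last three are sufficiently small reciprocals of integers. Put $N=nm$ and $c_K=\mathbb E(\Pi-K)_+>0$.

### 4.1 Guessing and Normalization

Select all empty sets and all sets of weight zero, and reduce the demands accordingly. We may assume that some demand remains. Fix a solution $S^*$. We may assume that it meets each demand exactly.

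**Weights.** Guess the largest weight in $S^*$, scale it to $1$, and delete all heavier sets. Let $y^*=\mathsf{dis}(S^*)$, so that $y^*_{\max}\ge1$. Let $\Gamma$ be the set of integer powers of $1+\varepsilon$ in $[\varepsilon/(2N),2m]$, and round every weight up to $\Gamma$.

Disagreements only increase, so it suffices to bound them under the new weights. The new vector $y$ of $S^*$ satisfies $y_u\le(1+\varepsilon)y^*_u+\varepsilon/n$, and hence $y\preceq(1+2\varepsilon)y^*$.

Let $1=W_1>\dots>W_d$ be the weights that occur. The sets of weight $W_i$ form *class* $i$. We have $d=O_\varepsilon(\log 2N)$, and $d=1$ for unit weights.

**Profile.** Sort $y$ in nonincreasing order and round its nonzero entries up to $\Gamma$, obtaining $y'$. Put $\hat y_r=y'_{r^\circ}$, where $r^\circ$ is the largest number of the form $\lceil(1+\varepsilon)^l\rceil$, $l\ge0$, that is at most $r$.

The vector $\hat y$ dominates the sorted $y$ coordinatewise. It has at most $1+\varepsilon$ times as many entries above any level as $y'$, so $\hat y\preceq(1+\varepsilon)^2y$. It is determined by a monotone sequence of $O_\varepsilon(\log 2N)$ values from $\Gamma\cup\{0\}$. There are polynomially many such sequences, and we guess $\hat y$.

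Let $V=\Pi\hat y$, or $V=\mathrm{Poi}(\hat y)$ for the unit-weight claim. By Lemma 2.1, it suffices to find $S$ with $\mathsf{dis}(S)\preceq(1+O(\varepsilon))V$. Define
$$H(t)=n\,\mathbb E\big((1+\varepsilon)V-t\big)_+,\qquad M(s)=\sum_{r:\,\hat y_r\ge s}\hat y_r .$$

**Budgets.** The *volume* of set $j$ is $\mathrm{vol}(j)=w_j|C_j|$. Let $a_i$ be the total volume of the class-$i$ sets in $S^*$, and note that $a_1\ge1$. Put $b_0=0$, and let $b_i$ be the least integer power of two that is at least $\max\{a_i,b_{i-1}/2\}$.

The integers $i+\log_2b_i$ form a nondecreasing sequence in $[1,d+\log_2(2N)]$. So there are polynomially many possible sequences $(b_i)$, and we guess the right one.

**Lemma 4.2.** For every class $i$:

1. $\sum_{l\le i}b_l\le4M(W_i)$.
2. If $0\le t\le TW_i$ and $0<\nu\le1$, then $M(\nu W_i)\le H(t)/c_{T/\nu}$.

*Proof.* (1) Summing $b_l\le2a_l+b_{l-1}/2$ gives $\sum_{l\le i}b_l\le4\sum_{l\le i}a_l$. All the volume in the last sum lies on elements with $y_u\ge W_i$.

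(2) If $\hat y_r\ge\nu W_i$, then $\mathbb E(\Pi\hat y_r-t)_+\ge\hat y_rc_{T/\nu}$. For unit weights we have $t\le T$, and every nonzero $\hat y_r$ is at least one. Lemma 2.1(3) then gives $\mathbb E(\mathrm{Poi}(\hat y_r)-t)_+\ge\hat y_rc_T\ge\hat y_rc_{T/\nu}$. In both cases, sum over $r$. ∎

**Slots.** Delete the class-$i$ sets of volume above $b_i$. Call a remaining class-$i$ set *large* if its volume exceeds $\gamma b_i$, and *small* otherwise. Guess the number $R_i\le1/\gamma$ of large class-$i$ sets in $S^*$.

Assign the large sets of class $i$ independently and uniformly to $R_i$ *slots*, deleting them if $R_i=0$. With probability at least $\gamma^{d/\gamma}$, every slot contains exactly one set of $S^*$. In the analysis we assume that this happens and that all guesses are correct.

### 4.2 LP Formulation

The variable $x_j$ selects set $j$. For $s\in\Gamma\cup\{0\}$, the variable $q_{us}$ assigns element $u$ to level $s$ of the profile. For $u\in C_j$ and $s\ge w_j$, the variable $z_{usj}$ represents both decisions together. All variables lie in $[0,1]$. We regard FKSS as having a single group.

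$$
\begin{aligned}
x(G)&=k_G&&\text{for every group }G,\\
x(\sigma)&=1&&\text{for every slot }\sigma,\\
\textstyle\sum_{j\in\text{class }i}\mathrm{vol}(j)\,x_j&\le b_i&&\text{for every }i,\\
\textstyle\sum_sq_{us}&=1&&\text{for every }u,\\
\textstyle\sum_uq_{us}&=|\{r:\hat y_r=s\}|&&\text{for every }s,\\
\textstyle\sum_sz_{usj}&=x_j&&\text{for every }j\text{ and }u\in C_j,\\
\textstyle\sum_jw_jz_{usj}&\le s\,q_{us}&&\text{for every }u,s.
\end{aligned}
\tag{LP}
$$

The solution $S^*$ gives a feasible point: assign the element of rank $r$ to level $\hat y_r$. The next lemma is the form of the decoupling argument of [22] that we need.

**Lemma 4.3.** Let $x$ be part of a feasible point, and let $0\le x'\le(1+\varepsilon)x$. Let $\mu_{ui}$ be the sum of $x'_j$ over the class-$i$ sets containing $u$. Then for all $t,s\ge0$,
$$\sum_u\mathbb E\Big(\sum_iW_i\,\mathrm{Poi}(\mu_{ui})-t\Big)_+\le H(t),\qquad\sum_u\Big(\sum_iW_i\mu_{ui}-2s\Big)_+\le2M(s).$$

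*Proof.* Let $Y_u$ equal $s$ with probability $q_{us}$. For a random $u$, it has the distribution of $\hat y$. By Lemma 2.1(2),
$$\sum_{j:\,u\in C_j}w_j\,\mathrm{Poi}(x_j)\overset{d}{=}\sum_s\sum_jw_j\,\mathrm{Poi}(z_{usj})\preceq\sum_ss\,\mathrm{Poi}(q_{us}).$$
The last variable is distributed as a sum of $\Pi$ independent copies of $Y_u$. By Lemma 2.1(4), it is dominated by $\Pi Y_u$.

The LP also gives $\sum_{j:u\in C_j}w_jx_j\le\mathbb EY_u$. For unit weights, the variable on the left is therefore dominated by $\mathrm{Poi}(Y_u)$, by Lemma 2.1(3).

Passing from $x$ to $x'$ costs a factor $1+\varepsilon$ by Lemma 2.1(2). Summing over $u$ proves the first inequality. The second follows from $\sum_iW_i\mu_{ui}\le2\mathbb EY_u$ and Jensen's inequality. ∎

### 4.3 Branching

A feasible $x$ defines a probability distribution on each slot. Call $x$ *stable* if, for every slot, a set $j$ drawn from this distribution satisfies
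$$\mathrm{Var}\langle g,\mathbf 1_{C_j}\rangle\le\frac{3\delta b_i}{W_i}\|g\|_2^2,\qquad\mathrm{Var}\,\mathbf 1[j\in G]\le3\delta,\qquad\mathrm{Var}\,\mathrm{vol}(j)\le3\delta b_i^2\tag{3}$$
for all $g\in\mathbb R^n$ and all groups $G$. Here $i$ is the class of the slot.

**Lemma 4.4.** There is a polynomial-time procedure that finds a stable feasible point whenever (LP) has a feasible point with integral $x$.

*Proof.* For a large set $j$ of class $i$ and group $G$, define
$$v_j=\tfrac1{\sqrt3}\Big(\sqrt{W_i/b_i}\;\mathbf 1_{C_j},\ \ e_G,\ \ \mathrm{vol}(j)/b_i\Big),$$
where $e_G$ is the unit vector indexed by $G$. These vectors have norm at most one. Inner products within a slot are rational and lie in $[0,1]$. Put
$$\bar v_\sigma=\sum_{j\in\sigma}x_jv_j,\qquad Q_\sigma=\sum_{j\in\sigma}x_jv_jv_j^{\mathsf T},\qquad\mathcal E(x)=\sum_\sigma\big(\|\bar v_\sigma\|_2^2+\|Q_\sigma\|_F^2\big).$$
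Then $0\le\mathcal E(x)\le2d/\gamma$ on the feasible region.

We build a search tree with (LP) at the root. Infeasible nodes are discarded. At a feasible node we compute a minimizer $x$ of $\mathcal E$. This is a rational convex quadratic program, so it can be solved in polynomial time [20].

If some slot $\sigma$ and some $j'\in\sigma$ satisfy
$$\mathrm{Var}_{j}\langle v_j,v_{j'}\rangle>\delta^2,$$
we partition $[0,1]$ into $1/\delta$ intervals of length $\delta$. For each interval we create a child. It sets $x_j=0$ for all $j\in\sigma$ with $\langle v_j,v_{j'}\rangle$ outside the interval. If there is no such pair, the node is a leaf.

*Size of the tree.* In a feasible child, the variance just tested is at most $\delta^2/4$. This variance equals $v_{j'}^{\mathsf T}Q_\sigma v_{j'}-\langle v_{j'},\bar v_\sigma\rangle^2$. Writing $\Delta$ for the difference between the two minimizers, we obtain
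$$\|\Delta Q_\sigma\|_F+2\|\Delta\bar v_\sigma\|_2\ge\tfrac34\delta^2,\qquad\text{so}\qquad\|\Delta Q_\sigma\|_F^2+\|\Delta\bar v_\sigma\|_2^2\ge\delta^4/9.$$
The parent's tuple $(\bar v_\sigma,Q_\sigma)_\sigma$ is the minimum-norm point $P_0$ of a convex set that contains the child's tuple $P_1$. Therefore $\|P_1\|^2\ge\|P_0\|^2+\|P_1-P_0\|^2$.

Each step down the tree thus raises the minimum of $\mathcal E$ by at least $\delta^4/9$. Feasible nodes have depth at most $18d/(\gamma\delta^4)=O_\varepsilon(\log 2N)$. The degree is constant, so the tree has polynomial size.

*Leaves.* A feasible point with integral $x$ survives in one child of every node that contains it. Hence a feasible leaf exists. At such a leaf, the covariance matrix $K_\sigma=Q_\sigma-\bar v_\sigma\bar v_\sigma^{\mathsf T}$ satisfies
$$\mathrm{tr}(K_\sigma^2)\le\mathrm{tr}(K_\sigma Q_\sigma)=\sum_{j'\in\sigma}x_{j'}\,v_{j'}^{\mathsf T}K_\sigma v_{j'}\le\delta^2.$$
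Its operator norm is at most $\delta$. Applying this to the three blocks of $v_j$ gives (3). ∎

### 4.4 Rounding Algorithm

Let $x$ be stable. By (3), a slot picks a set from a given group with probability at most $6\delta$ or at least $1-6\delta$. In the second case we say that the slot is *committed* to the group.

We define a vector $x'\le(1+\varepsilon)x$ that agrees with $x$ on large sets.

- **FKSS.** In each class, decrease $x$ on the small sets until their total is the floor of its original value.
- **GFKSS.** Let $k'_G$ be $k_G$ minus the number of slots committed to $G$. On the small sets of $G$, choose values $0\le x'_j\le\min\{1,(1+\varepsilon)x_j\}$ with total $k'_G$.

The second choice is possible when $6\delta/\gamma\le\varepsilon/2$. A group lies in one class, so the $x$-mass of its small sets is within $\varepsilon/2$ of the integer $k'_G$. In particular, $k'_G\ge0$. Suppose $r$ of these sets have $(1+\varepsilon)x_j\ge1$. If $r\ge k'_G$, we are done. Otherwise the others have mass at least $(1-\varepsilon/2)(k'_G-r)$, and scaling by $1+\varepsilon$ supplies the rest.

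In both cases, the restriction of $x'$ to the small sets of a class lies in the base polytope of a partition matroid.

> **Algorithm 1 (Rounding a stable point).**
> 1. For each class $i=1,\dots,d$, independently:
>    - pick one set from each of its slots, independently and according to $x$;
>    - pick small sets by applying swap rounding to $x'$.
> 2. For FKSS, add one *extra* unpicked small set from each class that has one.
> 3. Return the resulting family $S$.

For FKSS, each class contributes at least its total $x$-mass, so $S$ is a solution. For GFKSS, $S$ is a solution whenever every committed slot picks from its group.

Let $Z_{ui}$ be the number of class-$i$ sets that are picked in Step 1 and contain $u$. By (2), Lemma 2.1(1) and the budget constraint,
$$Z_{ui}\preceq\mathrm{Poi}(\mu_{ui}),\qquad W_i\sum_u\mu_{ui}\le2b_i.\tag{4}$$

### 4.5 Ratio Analysis

The following lemma handles thresholds far above the weight of a class.

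**Lemma 4.5.** Let $h:\mathbb R\to\mathbb R_{\ge0}$ be nondecreasing, convex and Lipschitz. If $Z\preceq\mathrm{Poi}(\mu)$ and $\beta\ge0$ is an integer, then
$$\mathbb E\Big(h\big(\tfrac{Z-\beta}{1+\varepsilon}\big)-h(\mu)\Big)_+\le(1+\varepsilon)^{-\beta}\,\mathbb Eh(\mathrm{Poi}(\mu)).$$

*Proof.* The expression is nondecreasing and convex in $Z$, so we may take $Z=\mathrm{Poi}(\mu)$. It vanishes unless $Z=z+\beta$ for an integer $z>(1+\varepsilon)\mu$, and then it is at most $h(z)$. For such $z$,
$$\Pr[Z=z+\beta]=\Pr[Z=z]\prod_{l=1}^{\beta}\frac{\mu}{z+l}\le(1+\varepsilon)^{-\beta}\Pr[Z=z].$$
Sum over $z$. ∎

**Analysis Framework.** Put $\beta_r=\lfloor(1+\varepsilon)^{r/2}\rfloor$. Choose $T\ge1$ so that
$$\sum_{r\in\mathbb Z:\,(1+\varepsilon)^r>T}\Big((1+\varepsilon)^{-r/2}+(1+\varepsilon)^{-\beta_r/2}\Big)\le\varepsilon.\tag{5}$$
Set $\eta=\varepsilon c_T/12$ and $D=1+\lceil\log_{1+\varepsilon}(T/\eta)\rceil$. For a threshold $t\in\Gamma\cup\{0\}$, call class $i$

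- *heavy* if $t\le\eta W_i$,
- *near* if $\eta W_i<t\le TW_i$,
- *light* if $t>TW_i$.

Each threshold has at most $D$ near classes, and each class is near for at most $D$ thresholds.

If class $i$ is light for $t$, write $t/W_i=(1+\varepsilon)^r$ and put $\tilde Z^t_{ui}=(Z_{ui}-\beta_r)/(1+\varepsilon)$. Otherwise put $\tilde Z^t_{ui}=Z_{ui}$. We track
$$\Phi_t^i=\sum_u\mathbb E\Big(\sum_{l\le i}W_l\tilde Z^t_{ul}+\sum_{l>i}W_l\,\mathrm{Poi}(\mu_{ul})-t\Big)_+,$$
where the expectation is only over the Poisson terms. Lemma 4.3 gives $\Phi_t^0\le H(t)$.

Class $i$ *succeeds* if all of the following hold.

- **(S1)** Each committed slot of the class picks from its group.
- **(S2)** $W_i\sum_uZ_{ui}\le W_i\sum_u\mu_{ui}+\eta b_i$.
- **(S3)** $\Phi_t^i\le\Phi_t^{i-1}+3\eta b_i$ whenever the class is heavy for $t$.
- **(S4)** $\Phi_t^i\le\big(1+(1+\varepsilon)^{-\beta_r/2}\big)\Phi_t^{i-1}$ whenever it is light for $t=(1+\varepsilon)^rW_i$.
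- **(S5)** $\Phi_t^i\le\Phi_t^{i-1}+\varepsilon H(t)/D$ whenever it is near for $t$.

**Lemma 4.6.** Condition on any successful outcomes of classes $1,\dots,i-1$. Then class $i$ succeeds with probability at least $1/2$.

*Proof.* Drop the index $i$ from $W_i,b_i,Z_{ui},\mu_{ui}$. For a fixed threshold $t$, put
$$X_u=\sum_{l<i}W_l\tilde Z^t_{ul}+\sum_{l>i}W_l\,\mathrm{Poi}(\mu_{ul}),\qquad h_u(z)=\mathbb E(X_u+Wz-t)_+.$$
Each $h_u$ is nonnegative and convex, with slopes in $[0,W]$. We have
$$\Phi_t^{i-1}=\sum_u\mathbb Eh_u(\mathrm{Poi}(\mu_u)),\qquad\Phi_t^i=\sum_uh_u(\tilde Z^t_u).$$
If class $i$ is not light for $t$, then no earlier class is, and so $X_u\ge0$.

*Conditions (S1) and (S2).* Condition (S1) fails with probability at most $6\delta/\gamma$. The picked volume has variance at most $2\gamma b^2$ from the small sets, by negative correlation and (4). It has variance at most $3\delta b^2/\gamma$ from the slots, by (3). Using Chebyshev's inequality for (S2), each of the two conditions fails with probability at most $1/10$ once $\gamma$ and then $\delta$ are small enough.

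*Condition (S3).* For integers $z\ge0$ and $t\le\eta W$,
$$(1-\eta)Wz\le h_u(z)-h_u(0)\le Wz.$$
Hence $\Phi_t^i-\Phi_t^{i-1}\le W\sum_uZ_u-(1-\eta)W\sum_u\mu_u$. By (4), condition (S2) implies (S3).

*Condition (S4).* Jensen's inequality gives $\sum_uh_u(\mu_u)\le\Phi_t^{i-1}$. Therefore
$$\Phi_t^i-\Phi_t^{i-1}\le\sum_u\big(h_u(\tilde Z_u^t)-h_u(\mu_u)\big)_+.$$
By Lemma 4.5, the right-hand side has expectation at most $(1+\varepsilon)^{-\beta_r}\Phi_t^{i-1}$. Markov's inequality and (5) show that (S4) fails for some $t$ with probability at most $\varepsilon\le1/10$.

*Condition (S5).* Fix a threshold $t$ for which the class is near. By Lemma 4.2,
$$b\le4H(t)/c_T,\qquad b\le4M(\lambda W)\le4H(t)/c_{T/\lambda}.\tag{6}$$
Split $Z_u=Z_u^L+Z_u^S$ and $\mu_u=\mu_u^L+\mu_u^S$ into the contributions of large and small sets. Define the following function of the slot picks:
$$\Psi=\sum_u\mathbb E\big[h_u\big(Z_u^L+\mathrm{Poi}(\mu_u^S)\big)\,\big|\,Z^L\big].$$
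We show that each of $\Psi-\Phi_t^{i-1}$ and $\Phi_t^i-\Psi$ exceeds $\varepsilon H(t)/(2D)$ with probability at most $1/(20D)$.

**Large sets.** Lemma 2.1(1) gives $\mathbb E\Psi\le\Phi_t^{i-1}$. To bound the variance, fix the picks of all slots but one. As a function of the remaining pick $j$, the value $\Psi$ is a constant plus $\langle g,\mathbf 1_{C_j}\rangle$, where
$$g_u=\mathbb E\psi(X'_u),\qquad\psi(a)=(a+W-t)_+-(a-t)_+.$$
Here $X'_u\ge0$ is the sum of $X_u$, the term $W\,\mathrm{Poi}(\mu_u^S)$, and the load on $u$ from the other slots. The function $\psi$ is nondecreasing, $1$-Lipschitz and takes values in $[0,W]$. Hence
$$0\le g_u-\psi(0)\le\min\{W,\mathbb EX'_u\}.$$
We can therefore write $g=\psi(0)\mathbf 1+g'+g''$ with
$$0\le g'_u\le2\lambda W,\qquad0\le g''_u\le\min\{W,(\mathbb EX'_u-2\lambda W)_+\}.$$

By (S2) and (4) for the earlier classes, the sets fixed so far have total volume at most
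$$3\sum_{l<i}b_l+b/\gamma\le12M(W)/\gamma.$$
The rest of $\mathbb EX'_u$ is at most $\sum_lW_l\mu_{ul}$. Lemma 4.3 now gives $\sum_ug''_u\le14M(\lambda W)/\gamma$, and so $\|g''\|_2^2\le14WM(\lambda W)/\gamma$.

Apply (3) to the first and third parts of $g$, and use $W|C_j|\le b$ for the second. Together with (6), this bounds the standard deviation of $\langle g,\mathbf 1_{C_j}\rangle$ by
$$\sqrt{3\delta}\,b+2\lambda b+\sqrt{42\,\delta\,b\,M(\lambda W)/\gamma}\ \le\ \Big(\frac{8\lambda}{c_T}+\frac{20\sqrt{\delta/\gamma}}{c_{T/\lambda}}\Big)H(t).$$
There are at most $1/\gamma$ slots. By the Efron–Stein inequality, $\mathrm{Var}\,\Psi$ is at most $1/\gamma$ times the square of this bound. For fixed $\gamma$, we can make $\mathrm{Var}\,\Psi/H(t)^2$ arbitrarily small by choosing first $\lambda$ and then $\delta$. Chebyshev's inequality gives the required probability.

**Small sets.** Condition on $Z^L$. For a family $R$ of small sets of the class, let $n_u(R)$ count its members that contain $u$, and put
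$$f(R)=\sum_u\Big(Wn_u(R)-h_u\big(Z_u^L+n_u(R)\big)+h_u(Z_u^L)\Big).$$
This function is monotone submodular, vanishes at $\emptyset$, and has marginal values at most $\gamma b$. Its expectation $F$ under independent rounding of $x'$ is at most $2b$.

For the family $R$ returned by swap rounding,
$$\Ph_{}\!\!\!\!\!$$
$$\Phi_t^i=\sum_uh_u(Z_u^L)+\mathrm{vol}(R)-f(R).$$
Under independent rounding, the right-hand side has expectation at most $\Psi$, by Lemma 2.1(1). Thus
$$\Phi_t^i-\Psi\le\big(\mathrm{vol}(R)-\mathbb E\,\mathrm{vol}(R)\big)+\big(F-f(R)\big).$$
Put $\xi=\varepsilon c_T/(16D)$. By Chebyshev's inequality and Lemma 2.2, both terms are at most $\xi b$, except with probability
$$2\gamma/\xi^2+\exp\big(-\xi^2/(16\gamma)\big).$$
This is at most $1/(20D)$ for small $\gamma$, regardless of $\lambda$ and $\delta$. By (6), we have $2\xi b\le\varepsilon H(t)/(2D)$.

A union bound over the near thresholds shows that (S5) fails with probability at most $1/10$. The total failure probability is at most $4/10$. ∎

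**Wrapping Up.**

*Proof of Theorem 4.1.* By Lemma 4.6, all classes succeed with probability at least $2^{-d}$. Assume that they do, so that $S$ is a solution. Fix $t\in\Gamma\cup\{0\}$.

The heavy classes come first. They increase $\Phi_t$ by at most $12\eta H(t)/c_T=\varepsilon H(t)$, by Lemma 4.2. The near classes add at most another $\varepsilon H(t)$. By (5), the light classes multiply the result by at most $e^\varepsilon$. Therefore
$$\Phi_t^d\le e^\varepsilon(1+2\varepsilon)H(t).$$

For a light class we have $W_i\beta_r\le t(1+\varepsilon)^{-r/2}$. So (5) also gives
$$\sum_iW_i\tilde Z^t_{ui}\ge\frac1{1+\varepsilon}\sum_iW_iZ_{ui}-\varepsilon t.$$
The extra sets from light classes add at most $\varepsilon t$ to each disagreement. The other extra sets have total volume at most $4\gamma H(t)/c_T$, which is at most $\varepsilon H(t)$ when $\gamma\le\eta$. Hence, for some $c=1+O(\varepsilon)$,
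$$\sum_u(\mathsf{dis}_u(S)-ct)_+\le c\,H(t)\qquad\text{for all }t\in\Gamma\cup\{0\}.\tag{7}$$

After replacing $c$ by $c/(1-\varepsilon)$, inequality (7) holds for all $t\ge0$:

- For $t\ge m$, the left-hand side is zero.
- For $\varepsilon/N\le t<m$, apply (7) at the next point of $\Gamma$.
- For $t<\varepsilon/N$, apply it at $0$. Since $H(0)\ge1$, we have $H(t)\ge H(0)-nt\ge(1-\varepsilon)H(0)$.

Dividing by $c$ shows that $\mathsf{dis}(S)\preceq c(1+\varepsilon)V$, as required.

The full algorithm tries all guesses. For each guess, it repeats the slot assignment, the branching and the rounding $2m\,2^d\gamma^{-d/\gamma}$ times, and lists every solution obtained. Since $d=O_\varepsilon(\log2N)$, this takes polynomial time. It fails for a fixed $S^*$ with probability at most $e^{-2m}$. A union bound over the at most $2^m$ solutions completes the proof. ∎

## 5 Extensions

### 5.1 Approximation Thresholds

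**Corollary 5.1.** Let $s$ be the least positive integer with $(s+1)!\ge n$, so that $s=(1+o(1))\ln n/\ln\ln n$. With probability at least $1-2^{-m}$, the list of Theorem 4.1 contains a $(1+\varepsilon)(s+1)$-approximation for every monotone symmetric norm on $\mathbb R^n$.

*Proof.* Let $z,y\in\mathbb R_{\ge0}^n$ satisfy $z\preceq\Pi y$. Let $\mathrm{Top}_r$ denote the sum of the $r$ largest coordinates, and let $a$ be the $r$-th largest coordinate of $y$. Then
$$\mathrm{Top}_r(z)\le rsa+\sum_u\mathbb E(\Pi y_u-sa)_+\le s\,\mathrm{Top}_r(y)+c_s\sum_uy_u.$$
We have $c_s\le\mathbb E\binom{\Pi}{s+1}=1/(s+1)!\le1/n$. So the right-hand side is at most $(s+1)\mathrm{Top}_r(y)$. ∎

Call a criterion *efficiently computable* if it can be evaluated in polynomial time to any fixed relative accuracy.

**Theorem 5.2.** Let $\rho$ be an efficiently computable criterion. The approximation threshold of GFKSS is $\kappa(\rho)$. The threshold of unit-weight FKSS is $\kappa_1(\rho)$, also when the solutions are the bases of a matroid given by an independence oracle.

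*Proof.* The lower bounds are Theorem 3.4. For the upper bounds, return a listed solution of least approximate value, and use Theorem 4.1 together with (1).

It remains to adapt Theorem 4.1 to a matroid with unit weights. Contract a maximal independent family of empty sets and delete the other empty sets. By basis exchange, every original base is matched by a new one with no larger disagreements.

There is only one class, so we can guess the at most $1/\gamma$ large sets of $S^*$ outright. Put each in its own slot and delete the other large sets. In (LP), replace the demand constraint by the base polytope. Every feasible point is now stable. Apply swap rounding with $x'=x$ in the matroid obtained by contracting the guessed sets, and add no extra set. Section 4.5 applies unchanged. ∎

### 5.2 Explicit Constants

Let $X^\downarrow$ be the nonincreasing rearrangement of $X$ on $(0,1)$. Take $q\ge1$ and a nonincreasing, integrable function $\omega\ge0$ with positive integral. The associated *rank-weighted power mean* is the Lorentz norm
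$$\rho(y)=\Big(\int_0^1\omega(s)\,y^\downarrow(s)^q\,ds\Big)^{1/q}.$$
Put $\Omega(\alpha)=\int_0^\alpha\omega$, and recall that $p_r=\Pr[\Pi\ge r]$.

**Theorem 5.3.** For a rank-weighted power mean,
$$\kappa_1(\rho)^q=\kappa(\rho)^q=\sup_{0<\alpha\le1}\ \sum_{r\ge1}\big(r^q-(r-1)^q\big)\frac{\Omega(\alpha p_r)}{\Omega(\alpha)}.$$
If $\rho$ is efficiently computable, the common value $\kappa(\rho)$ is also the threshold of FKSS with arbitrary weights.

*Proof.* The functional $\Lambda(X)=\int_0^1\omega X^\downarrow$ is sublinear and monotone under $\preceq$. For an event $A$ of probability $\alpha$, the displayed sum equals $\Lambda(\Pi^q\mathbf 1_A)/\Lambda(\mathbf 1_A)$. Let $K$ be its supremum.

Write $y^q=\sum_la_l\mathbf 1_{A_l}$ with $a_l\ge0$ and nested events $A_l$. Then $\Lambda(y^q)=\sum_la_l\Lambda(\mathbf 1_{A_l})$. If $z\preceq\Pi y$, then
$$\Lambda(z^q)\le\Lambda(\Pi^qy^q)\le\sum_la_l\Lambda(\Pi^q\mathbf 1_{A_l})\le K\Lambda(y^q).$$
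Thus $\kappa^q\le K$.

Conversely, let $y$ be a $0/1$ vector with a fraction $\alpha$ of ones. Then $\mathrm{Poi}(y)$ has the distribution of $\Pi y$. Approximate its rearrangement from below by vectors $z$ on finer and finer dyadic grids. By monotone convergence, $\kappa_1^q$ is at least the displayed sum for every rational $\alpha$. By continuity, $\kappa_1^q\ge K$. The last claim follows from Theorems 3.4 and 4.1. ∎

The first row of the table in Section 1.1 is the case $\Omega(\alpha)=\alpha$. The other two rows have $q=1$, with $\Omega(\alpha)=\min\{\alpha/\alpha_0,1\}$ and $\Omega(\alpha)=2\alpha-\alpha^2$. In all three cases the supremum is attained at $\alpha=1$.

### 5.3 Criteria with a Constant Ratio

For $y\in\mathbb R_{\ge0}^n$, let $y^{(L)}$ be $y$ padded with zeros to length $Ln$.

**Theorem 5.4.** For a criterion $\rho$, we have $\kappa(\rho)<\infty$ if and only if some integer $L\ge2$ satisfies
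$$\rho(y^{(L)})\le\rho(y)/2\quad\text{for all }y\ge0.$$
We have $\kappa_1(\rho)<\infty$ if and only if some $L$ satisfies this for all $0/1$ vectors $y$.

*Proof.* Suppose that $\kappa<\infty$. Take integers $r\ge2\kappa$ and $L\ge1/p_r$. Then $r\,y^{(L)}\preceq\Pi y$, which gives the inequality. The same argument works for $\kappa_1$, since $\mathrm{Poi}(y)$ and $\Pi y$ have the same distribution for $0/1$ vectors.

Conversely, suppose that $L$ exists. Let $J$ be an independent integer variable with $\Pr[J\ge i]=L^{-i}$ for $i\ge0$. For integers $a\ge1$ and $i\ge0$,
$$\Pr[\mathrm{Poi}(a)\ge2La+i]\le e^{(L-1)a}L^{-2La-i}\le L^{-i}.$$
Hence $\Pi y\preceq2Ly+Jy^\circ$ with $y^\circ=y$. For integral $y$, we also have $\mathrm{Poi}(y)\preceq2Ly+Jy^\circ$, where $y^\circ\le y$ is now the indicator of the support of $y$.

In either case, the truncation
$$X_I=2Ly+\sum_{i=1}^I\mathbf 1[J\ge i]\,y^\circ$$
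has the distribution of a finite vector. The $i$-th summand is distributed as $y^\circ$ padded $i$ times, so its norm is at most $2^{-i}\rho(y)$. Thus $\rho(X_I)\le(2L+1)\rho(y)$.

The truncations converge in mean. For any $z$ in (1) and any $\theta<1$, Lemma 3.3 therefore gives $\theta z\preceq X_I$ for large $I$. The relevant supremum in (1) is at most $2L+1$. ∎

## 6 Conclusion

For every efficiently computable criterion, we determined the approximation thresholds of unit-weight FKSS and of GFKSS. Each threshold is the worst-case effect of Poisson noise on the norm, and one list of solutions attains it, up to $1+\varepsilon$, for all norms.

Three questions remain open. The first is the threshold of weighted FKSS with a single demand when $\kappa_1(\rho)<\kappa(\rho)$. Our reduction does not settle it, because a solution can move its demand between weight classes. The second is whether Theorem 4.1 extends to arbitrary weights under a general matroid constraint. The third is whether it extends to weights that depend on the agent as well as the set.

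## References

1. N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
2. M. Bădoiu, S. Har-Peled, P. Indyk. Approximate clustering via core-sets. *STOC*, 2002.
3. B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
4. S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.
5. S. Barman, O. Fawzi, S. Ghoshal, E. Gürpınar. Tight approximation bounds for maximum multi-coverage. *IPCO*, 2020.
6. D. Chakrabarty, C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. *STOC*, 2019.
7. C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.
8. S. Deng, J. Li, Y. Rabani. Generalized unrelated machine scheduling problem. *SODA*, 2023.
9. B. Doerr. Improved approximation algorithms for the min-max selecting items problem. *Inf. Process. Lett.*, 2013.
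10. S. Dudycz, P. Manurangsi, J. Marcinkowski, K. Sornat. Tight approximation for proportional approval voting. *IJCAI*, 2020.
11. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
12. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
13. A. Goel, A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 2006.
14. A. Gupta, A. Kumar, V. Nagarajan, X. Shen. Stochastic makespan minimization in structured set systems. arXiv:2002.11153, 2020.
15. S. Gupta, J. Moondra, M. Singh. Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. *SODA*, 2025.
16. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013. (Theorem 3.1 is the Efron–Stein inequality.)
17. D. G. Harris, A. Srinivasan. The Moser–Tardos framework with partial resampling. *J. ACM*, 2019.
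18. S. Ibrahimpur, C. Swamy. Approximation algorithms for stochastic minimum-norm combinatorial optimization. *FOCS*, 2020.
19. A. Kasperski, A. Kurpisz, P. Zieliński. Approximating the min-max (regret) selecting items problem. *Inf. Process. Lett.*, 2013.
20. M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.
21. S. Li, C. Xu, R. Zhang. Logarithmic approximations for fair k-set selection. arXiv:2505.12123, 2025.
22. K. Makarychev, M. Sviridenko. Solving optimization problems with diseconomies of scale via decoupling. *J. ACM*, 2018.
23. A. W. Marshall, I. Olkin, B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
24. D. Paccagnan, M. Gairing. In congestion games, taxes achieve optimal approximation. *EC*, 2021.
25. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
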